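\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Remark}[Theorem]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\tbq}{\tilde{\mathbf{q}}}
\newcommand{\bbq}{\bar{\mathbf{q}}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\TV}[1]{\|#1\|_{TV}}

\title{One Proposal at a Time: A Short Proof of the Infinite Proposal
  Limit for Multiple Try Metropolis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
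  As its number of proposals $p$ grows, the Multiple Try Metropolis
  algorithm approaches a Metropolis-Hastings algorithm with a
  reweighted proposal.  Glatt-Holtz, Holbrook, Krometis and Mondaini
  recently proved that the transition kernels converge weakly on Polish
  spaces, under four hypotheses that support a uniform law of large
  numbers.

  We give a half-page proof of their theorem from the ordinary strong
  law and dominated convergence.  It yields convergence in total
  variation on any measurable space.  Its only hypothesis is that the
  weights have a finite mean, which is already needed to define the
  limit.
\end{abstract}

\begin{small}
\setcounter{tocdepth}{1}
\tableofcontents
\end{small}

\section{Introduction}

Markov chain Monte Carlo (MCMC) methods can exploit parallel hardware by
examining many candidate states in each iteration.  A standard way to do
so without introducing bias is the Multiple Try Metropolis (MTM)
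algorithm of Liu, Liang and Wong \cite{LLW00}.  It draws a cloud of $p$
proposals and selects one according to a weight function.  It then draws
a second, reference cloud around the selected point, and compares the
total weights of the two clouds to decide whether to move.

To understand what a large cloud achieves, it is natural to let
$p \to \infty$.  The limit was identified, with a sketch of proof, in
\cite{LLW00}.  Gagnon, Maire and Zanella \cite[Theorem 1]{GMZ23} proved
weak convergence of the stationary chains on $\RR^d$ under continuity
and moment conditions.  The limiting chain has since served as a
benchmark for the mixing of MTM \cite{CPW25, CGHMS26}.  A convergence
theorem that covers function spaces and arbitrary initial laws was
obtained by Glatt-Holtz, Holbrook, Krometis and Mondaini
\cite[Theorem 4.3]{GHHKM26}.  It is the central limit statement of their
study of the infinite proposal regime, and the one they single out as
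difficult.  The purpose of this contribution is to prove it simply.

\subsection*{Overview of Main Results}

Let $Q(\bq_0, d\tbq)$ be the law of a single proposal from the current
state $\bq_0$, and let $\beta(\tbq, \bq_0) > 0$ be the weight of the
proposal $\tbq$.  The limiting algorithm proposes from
\begin{align}\label{eq:Qinf}
  Q^\infty(\bq_0, d\tbq) := \frac{\beta(\tbq, \bq_0)}{m(\bq_0)}\, Q(\bq_0, d\tbq),
  \quad \text{ where } \quad
  m(\bq_0) := \int \beta(\tbq, \bq_0)\, Q(\bq_0, d\tbq).
\end{align}
This defines a probability measure exactly when $m(\bq_0) < \infty$.
Our main result, Theorem~\ref{thm:main}, states that the MTM kernel
converges in total variation at every such $\bq_0$.  It contains
\cite[Theorem 4.3]{GHHKM26}, as we check in Remark~\ref{rmk:full}.

The MTM kernel is a sum of $p$ terms, one for each proposal that might
be selected.  The proof in \cite[Appendix A.4]{GHHKM26} keeps all of
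them, and so must control the reference clouds around $p$ different
points at once.  This leads to a uniform law of large numbers on compact
sets, a truncation outside those sets, and regularity hypotheses to
support both.  Two observations remove this work.
\begin{enumerate}
\item \emph{The $p$ terms are equal.}  It is therefore enough to follow
  the first proposal.  Its reference cloud is conditionally i.i.d., so
  the ordinary strong law applies.
\item \emph{A one-sided estimate suffices.}  Both the MTM kernel and its
  limit have mass one, so we need only bound the amount by which the
  limit exceeds the MTM kernel.  This excess is dominated by the
  limiting weight, which does not depend on $p$ and has mean one.
\end{enumerate}

Neither device is new.  The first goes back to \cite{LLW00}.  It is
combined with a pointwise law of large numbers in \cite{GMZ23}, which is
the earlier argument closest to ours.  There the passage to the limit
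under the expectation requires a uniform integrability estimate, and
both $\beta^4$ and $\beta^{-4}$ are assumed integrable.  That assumption
can fail within the scope of \cite[Theorem 4.3]{GHHKM26}, even on $\RR$
(Remark~\ref{rmk:moments}).  Caprio, Power and Wang
\cite[Remarks 3 and 4]{CPW25} also use the pointwise strong law, to
obtain a one-sided comparison of Dirichlet forms.  The second device is
the idea behind Scheff\'e's lemma \cite{Sch47}.  Our contribution is to
apply it on the space that carries both clouds, to the accepted and
rejected moves together.  No moment, uniform integrability or
compactness estimate then remains to be proved.

The paper proceeds as follows.  Section~\ref{sec:prelim} defines the
kernels.  Section~\ref{sec:limit} states the main theorem and explains
its proof.  It also treats whole trajectories, Barker-type kernels and
the concrete algorithms of \cite{GHHKM26}.  Section~\ref{sec:outlook}
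closes with some further questions.  Complete proofs are in
Appendix~\ref{sec:proofs}; that of the main theorem is
Appendix~\ref{app:main}.

\section{Preliminaries: Multiple Try kernels on a general state space}
\label{sec:prelim}

We use the formulation of \cite[Section 3.2]{GHHKM26}.  Fix a measurable
space $(X, \Sigma_X)$, a target probability measure $\mu$, a Markov
kernel $Q$ and a measurable weight $\beta: X \times X \to (0,\infty)$.
The function $m$ in \eqref{eq:Qinf} is then measurable with values in
$(0,\infty]$.  As in \cite{Tie98}, let
$\eta(d\bq, d\tbq) = Q(\bq, d\tbq)\mu(d\bq)$ and
$\eta^\perp(d\bq, d\tbq) = \eta(d\tbq, d\bq)$.  To define the algorithm
one assumes $\eta^\perp \ll \eta$, or equivalently $\eta \ll \eta^\perp$,
and fixes a version of the density with values in $[0,\infty)$.  We
abbreviate
\begin{align}\label{eq:r}
  r(\bq_0, \tbq) := \frac{d\eta^\perp}{d\eta}(\bq_0, \tbq)\,
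  \frac{\beta(\bq_0, \tbq)}{\beta(\tbq, \bq_0)} \in [0,\infty).
\end{align}

For $p \geq 1$ and $A \in \Sigma_X$, the Multiple Try kernel is
\begin{align}\label{eq:Pp}
  P^p(\bq_0, A) := \sum_{j=1}^p \int_{X^{2p-1}}
  \frac{\beta(\bq_j, \bq_0)}{\sum_{l=1}^p \beta(\bq_l, \bq_0)}
  \bigl( \bar\alpha_j \ind_A(\bq_j) + (1 - \bar\alpha_j) \ind_A(\bq_0) \bigr)
  \prod_{k=1}^{p-1} Q(\bq_j, d\bz_k) \prod_{l=1}^p Q(\bq_0, d\bq_l),
\end{align}
where
\begin{align}\label{eq:alphaj}
  \bar\alpha_j := 1 \wedge \left( r(\bq_0, \bq_j)\,
  \frac{\sum_{l=1}^p \beta(\bq_l, \bq_0)}
  {\beta(\bq_0, \bq_j) + \sum_{k=1}^{p-1} \beta(\bz_k, \bq_j)} \right).
\end{align}
Here the superscript $p$ counts proposals and is not a power.  When
$m(\bq_0) < \infty$, the limiting kernel is
\begin{align}\label{eq:Pinf}
  P^\infty(\bq_0, A) := \int_X
  \bigl( \bar\alpha^\infty(\tbq, \bq_0) \ind_A(\tbq)
  + (1 - \bar\alpha^\infty(\tbq, \bq_0)) \ind_A(\bq_0) \bigr)\,
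  Q^\infty(\bq_0, d\tbq),
\end{align}
where, with the convention $c/\infty = 0$,
\begin{align}\label{eq:alphainf}
  \bar\alpha^\infty(\tbq, \bq_0) :=
  1 \wedge \left( r(\bq_0, \tbq)\, \frac{m(\bq_0)}{m(\tbq)} \right).
\end{align}

We write $\nu P(A) = \int P(\bq_0, A)\, \nu(d\bq_0)$ and
$a^+ = \max\{a, 0\}$.  The total variation distance between probability
measures $\lambda$ and $\lambda'$ is
\begin{align}\label{eq:TV}
  \TV{\lambda - \lambda'} := \sup_{A \in \Sigma_X} |\lambda(A) - \lambda'(A)|
  = \sup_{A \in \Sigma_X} \bigl( \lambda'(A) - \lambda(A) \bigr).
\end{align}
The second equality holds because replacing $A$ by its complement
reverses the sign of the difference.  This distance also bounds
$|\int g \, d\lambda - \int g \, d\lambda'|$ for every measurable
$g: X \to [0,1]$, since $g = \int_0^1 \ind_{\{g > t\}}\, dt$.

We use the strong law of large numbers in the following form
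\cite[Section 2.4]{Dur19}: if $\xi_1, \xi_2, \ldots$ are i.i.d.\ and
nonnegative, then $p^{-1}\sum_{l=1}^p \xi_l \to \EE \xi_1 \in [0,\infty]$
almost surely.

\section{Large proposal limit in total variation}
\label{sec:limit}

\subsection{Convergence Results}

We begin with the main theorem.

\begin{Theorem}\label{thm:main}
  In the setting of Section~\ref{sec:prelim}, let $\nu$ be a probability
  measure on $X$ such that $m < \infty$ holds $\nu$-almost everywhere.
  Then
  \begin{align}\label{eq:main}
    \lim_{p \to \infty} \TV{\nu P^p - \nu P^\infty} = 0.
  \end{align}
  In particular, $P^p(\bq_0, \cdot) \to P^\infty(\bq_0, \cdot)$ in total
  variation whenever $m(\bq_0) < \infty$.
\end{Theorem}

To see why this holds, observe that by symmetry we may always select the
first proposal $\bq_1$, provided that we weight the outcome by $p$ times
its selection probability.  Call this weight $w_p$, and let $\alpha_p$
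be the probability of then accepting $\bq_1$.  The strong law gives
almost sure limits $w_\infty$ and $\alpha_\infty$, and these describe
$P^\infty$ in the same way.  The one-sided formula in \eqref{eq:TV}
yields
\begin{align}\label{eq:key}
  \TV{\nu P^p - \nu P^\infty}
  \leq \EE \bigl[ (w_\infty - w_p)^+ + w_\infty |\alpha_\infty - \alpha_p| \bigr].
\end{align}
The integrand is at most $2 w_\infty$, however large $w_p$ may be, so
dominated convergence applies.  The details are in
Appendix~\ref{app:main}.

\begin{Remark}\label{rmk:full}
  In \cite[Theorem 4.3]{GHHKM26} the space $X$ is Polish, four
  conditions (H1)--(H4) are assumed, and the conclusion is that
  $\nu P^p \to \nu P^\infty$ weakly for every probability measure $\nu$.
  Condition (H1) includes the requirement
  \begin{align*}
    0 < \inf_{\bq \in K} m(\bq) < \infty
    \quad \text{ for every nonempty compact } K \subset X.
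  \end{align*}
  Taking $K$ to be a single point shows that $m$ is finite everywhere.
  Thus Theorem~\ref{thm:main} applies to every $\nu$.  Since convergence
  in total variation implies weak convergence, their theorem follows in
  full.  We do not use the local uniform bounds in (H1), the pushforward
  representation of $Q$ in (H2), the continuity condition (H3) or the
  tightness condition (H4).
\end{Remark}

Convergence in total variation passes from one step to any finite number
of steps.  This gives the convergence of chains in
\cite[Theorem 1, part 2]{GMZ23} without the fourth moment, continuity and
stationarity assumptions made there.

\begin{Corollary}\label{cor:path}
  Suppose that $m$ is finite everywhere.  Fix an initial law $\nu$ and
  $n \geq 1$.  As $p \to \infty$, the law of the trajectory
  $(\bq^{(0)}, \ldots, \bq^{(n)})$ under $P^p$ converges in total
  variation to its law under $P^\infty$.
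\end{Corollary}
\noindent The proof is in Appendix~\ref{app:path}.

The argument for Theorem~\ref{thm:main} also covers the Barker-type
kernels, which have no second accept-reject stage.  Given a further
Markov kernel $\bar Q$, these are
\begin{align}\label{eq:Barker}
  P^p_B(\bq_0, A) := \sum_{j=0}^p \int_{X^{p+1}}
  \frac{\beta(\bq_j, \bq_0)}{\sum_{l=0}^p \beta(\bq_l, \bq_0)}\, \ind_A(\bq_j)
  \prod_{l=1}^p Q(\bbq, d\bq_l)\, \bar Q(\bq_0, d\bbq).
\end{align}
The next result is \cite[Theorem 4.1]{GHHKM26}, with weak convergence on
a Polish space replaced by total variation convergence on any measurable
space.

\begin{Theorem}\label{thm:Barker}
  Suppose that $\beta(\cdot, \bq_0)$ is $Q(\bbq, \cdot)$-integrable for
  all $\bq_0, \bbq \in X$, and set
  \begin{align*}
    P^\infty_B(\bq_0, A) := \int_X
    \frac{\int_A \beta(\tbq, \bq_0)\, Q(\bbq, d\tbq)}
    {\int_X \beta(\tbq, \bq_0)\, Q(\bbq, d\tbq)}\, \bar Q(\bq_0, d\bbq).
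  \end{align*}
  Then $\TV{\nu P^p_B - \nu P^\infty_B} \to 0$ as $p \to \infty$, for
  every probability measure $\nu$ on $X$.
\end{Theorem}
\noindent The proof is in Appendix~\ref{app:Barker}.

\subsection{Global, Local and Slingshot Methods}

In \cite[Propositions 4.5, 4.7, 4.8 and 4.10(ii)]{GHHKM26}, conditions
(H1)--(H4) are verified for five algorithms, each under regularity
assumptions on the target.  With Theorem~\ref{thm:main} one only has to
check that $m$ is finite.

\begin{Proposition}\label{prop:methods}
  In each of the following cases $m$ is finite everywhere, so that
  \eqref{eq:main} holds for every $\nu$.
  \begin{itemize}
  \item[(i)] (Global and local random walk methods.)  The target has a
    density $\pi: \RR^d \to (0,\infty)$, the proposal is
    $Q(\bq_0, \cdot) = N(\bq_0, \sigma^2 \cC)$ with $\sigma^2 \cC$
    positive definite, and $\beta(\tbq, \bq_0)$ is either $\pi(\tbq)$ or
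    $\sqrt{\pi(\tbq)/\pi(\bq_0)}$.
  \item[(ii)] (Global and local preconditioned Crank-Nicolson methods.)
    The target is $\mu \propto e^{-\Phi} \mu_0$, where $\mu_0 = N(0,\cC)$
    on a separable Hilbert space $X$ and $\Phi: X \to \RR$ is measurable
    and bounded below.  The proposal is
    $Q(\bq_0, \cdot) = N(\rho \bq_0, (1-\rho^2)\cC)$ with
    $\rho \in [0,1]$, and $\beta(\tbq, \bq_0)$ is either
    $e^{-\Phi(\tbq)}$ or, for $\rho > 0$,
    $\exp( -\frac{\rho}{1+\rho}(\Phi(\tbq/\rho) - \Phi(\bq_0)))$.
  \item[(iii)] (Multiple Try Slingshot.)  For a $\sigma$-finite measure
    $\mu_0$ and measurable $\pi, f$ with values in $(0,\infty)$, we have
    $\mu(d\tbq) = \pi(\tbq)\mu_0(d\tbq)$,
    $Q(\bq_0, d\tbq) = f(\bq_0, \tbq)\mu_0(d\tbq)$ and
    $\beta(\tbq, \bq_0) = \pi(\tbq)/f(\bq_0, \tbq)$.  Here one may take
    $r \equiv 1$, and then $P^\infty(\bq_0, \cdot) = \mu$ for every
    $\bq_0$.
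  \end{itemize}
\end{Proposition}
\noindent The proof is in Appendix~\ref{app:methods}.

\begin{Remark}\label{rmk:moments}
  Higher moments of the weights can be infinite in the simplest
  examples.  In (iii) take $X = \RR$, $\mu = N(0,1)$ and
  $Q(x, \cdot) = N(x, 1/2)$, a case covered by
  \cite[Proposition 4.10(ii)]{GHHKM26}.  For every $x$, the integral
  $\int \beta(y,x)^4\, Q(x, dy)$ is a positive multiple of
  $\int e^{-2y^2 + 3(y-x)^2} dy = \infty$.  Hence the moment hypothesis
  of \cite[Theorem 1]{GMZ23} fails.
\end{Remark}

\section{Summary and Outlook}
\label{sec:outlook}

The Multiple Try kernel converges in total variation wherever its
infinite proposal limit is defined.  Symmetry reduces the problem to one
proposal, and conservation of mass justifies the passage to the limit.
Two questions lie outside this argument.
\begin{enumerate}
\item \underline{Rates:} We claim no rate in $p$.  The bound
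  \eqref{eq:key} separates the selection error from the acceptance
  error, and may be a useful starting point under stronger moment
  assumptions.
\item \underline{Long times:} Corollary~\ref{cor:path} concerns a fixed
  number of steps.  Estimates that are uniform in time call for mixing
  information, such as the bounds uniform in $p$ obtained for
  preconditioned methods in \cite{CGHMS26}.
\end{enumerate}

\appendix

\section{Rigorous Proofs}
\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}

Draw $\bq_0 \sim \nu$.  Given $\bq_0$, draw $\bq_1, \bq_2, \ldots$
i.i.d.\ from $Q(\bq_0, \cdot)$.  Given all of these, draw
$\bz_1, \bz_2, \ldots$ i.i.d.\ from $Q(\bq_1, \cdot)$.\footnote{Countable
products of Markov kernels exist on any measurable space, by the Ionescu
Tulcea theorem, so no topology is needed.}  Set
\begin{align*}
  S_p := \frac{1}{p} \sum_{l=1}^p \beta(\bq_l, \bq_0), \quad
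  T_p := \frac{1}{p} \Bigl( \beta(\bq_0, \bq_1)
         + \sum_{k=1}^{p-1} \beta(\bz_k, \bq_1) \Bigr), \quad
  S_\infty := m(\bq_0), \quad T_\infty := m(\bq_1).
\end{align*}
For $1 \leq p \leq \infty$ and $A \in \Sigma_X$, define
\begin{align*}
  w_p := \frac{\beta(\bq_1, \bq_0)}{S_p}, \qquad
  \alpha_p := 1 \wedge \Bigl( r(\bq_0, \bq_1) \frac{S_p}{T_p} \Bigr), \qquad
  h_p := \alpha_p \ind_A(\bq_1) + (1 - \alpha_p) \ind_A(\bq_0).
\end{align*}

Exchanging the integration variables $\bq_1$ and $\bq_j$ turns the $j$th
term of \eqref{eq:Pp} into the first.  The sum is thus $p$ times its
first term, that is,
\begin{align}\label{eq:rep}
  \nu P^p(A) = \EE[ w_p h_p ].
\end{align}
For $p = \infty$, this identity is the definition \eqref{eq:Pinf}.  Note
also that $\EE w_\infty = 1$ by \eqref{eq:Qinf}.

The strong law, applied conditionally on $\bq_0$, gives
$S_p \to S_\infty \in (0,\infty)$ almost surely.  Applied conditionally
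on $(\bq_0, \bq_1)$, it gives $T_p \to T_\infty \in (0,\infty]$ almost
surely.  Hence $w_p \to w_\infty$ and $\alpha_p \to \alpha_\infty$
almost surely.

Since $0 \leq h_p \leq 1$ and
$|h_\infty - h_p| \leq |\alpha_\infty - \alpha_p|$, we have
\begin{align*}
  w_\infty h_\infty - w_p h_p
  = (w_\infty - w_p) h_p + w_\infty (h_\infty - h_p)
  \leq (w_\infty - w_p)^+ + w_\infty |\alpha_\infty - \alpha_p| =: D_p.
\end{align*}
As $D_p$ does not depend on $A$, \eqref{eq:rep} and \eqref{eq:TV} give
$\TV{\nu P^p - \nu P^\infty} \leq \EE D_p$.  Finally,
$0 \leq D_p \leq 2 w_\infty$ and $D_p \to 0$ almost surely, so
$\EE D_p \to 0$ by dominated convergence. \qed

\subsection{Proof of Corollary~\ref{cor:path}}
\label{app:path}

Let $e_p(\bq)$ be the value of $\EE D_p$ above when $\nu = \delta_{\bq}$.
This is a measurable function with values in $[0,2]$.  It bounds
$\TV{P^p(\bq, \cdot) - P^\infty(\bq, \cdot)}$ and tends to zero
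pointwise.

For $0 \leq k \leq n$, let $L_k$ be the law of the trajectory started
from $\nu$ that takes its first $k$ steps with $P^\infty$ and the rest
with $P^p$.  Let $\nu_k$ be the law of $\bq^{(k)}$ under $L_k$, which
does not depend on $p$.  The laws $L_k$ and $L_{k+1}$ use different
kernels only in step $k+1$.  Integrating the indicator of an event over
the later steps gives a function with values in $[0,1]$, so
$\TV{L_k - L_{k+1}} \leq \int e_p \, d\nu_k$.  Therefore
\begin{align*}
  \TV{L_0 - L_n} \leq \sum_{k=0}^{n-1} \int e_p \, d\nu_k,
\end{align*}
which tends to zero by dominated convergence. \qed

\subsection{Proof of Theorem~\ref{thm:Barker}}
\label{app:Barker}

Draw $\bq_0 \sim \nu$, then $\bbq \sim \bar Q(\bq_0, \cdot)$, and then
$\bq_1, \bq_2, \ldots$ i.i.d.\ from $Q(\bbq, \cdot)$.  By the strong
law, applied conditionally on $(\bq_0, \bbq)$,
\begin{align*}
  w_p := \frac{\beta(\bq_1, \bq_0)}{p^{-1}\sum_{l=0}^p \beta(\bq_l, \bq_0)}
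  \longrightarrow
  w_\infty := \frac{\beta(\bq_1, \bq_0)}{\int \beta(\tbq, \bq_0)\, Q(\bbq, d\tbq)}
  \quad \text{ almost surely}.
\end{align*}
By definition $\nu P^\infty_B(A) = \EE[w_\infty \ind_A(\bq_1)]$, and
$\EE w_\infty = 1$.  In \eqref{eq:Barker} the term $j = 0$ is
nonnegative and the other $p$ terms are equal, so
$\nu P^p_B(A) \geq \EE[w_p \ind_A(\bq_1)]$.  Hence \eqref{eq:TV} gives
$\TV{\nu P^p_B - \nu P^\infty_B} \leq \EE (w_\infty - w_p)^+$, which
tends to zero by dominated convergence. \qed

\subsection{Proof of Proposition~\ref{prop:methods}}
\label{app:methods}

For (i), let $c$ be the maximum of the density of $N(0, \sigma^2 \cC)$.
Then $\int \pi(\tbq)\, Q(\bq_0, d\tbq) \leq c$, so $m \leq c$ for the
first weight.  For the second, Jensen's inequality gives
$m(\bq_0) \leq \sqrt{c/\pi(\bq_0)}$.

For (ii), both weights are bounded in $\tbq$ for each fixed $\bq_0$,
because $\Phi$ is bounded below.

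For (iii), we have $\beta(\tbq, \bq_0)\, Q(\bq_0, d\tbq) = \mu(d\tbq)$,
so $m \equiv 1$ and $Q^\infty(\bq_0, \cdot) = \mu$.  The version
\begin{align*}
  \frac{d\eta^\perp}{d\eta}(\bq_0, \tbq)
  = \frac{\pi(\tbq) f(\tbq, \bq_0)}{\pi(\bq_0) f(\bq_0, \tbq)}
\end{align*}
gives $r \equiv 1$ in \eqref{eq:r}.  Thus $\bar\alpha^\infty \equiv 1$
and $P^\infty(\bq_0, \cdot) = \mu$. \qed

\end{document}
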